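# The Price of Watching Every Neighborhood in Online Ranking with Top-k Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online ranking with top-$k$ feedback, a learner repeatedly ranks $m$ objects and sees the relevance of only the first $k$. Zhang and Tewari (2023) determined how the minimax regret depends on the horizon $T$. For Precision@n with fixed $n$, they also stated a bound $\tilde O(m^{n+1}\sqrt T)$, derived by controlling the *local regret* around every action. We determine how far such a guarantee can be improved. For every fixed $n$ and all $k$ and $T$, the minimax local regret and the minimax swap regret of Precision@n are
$$m^{\pm o(1)}\min\Big\{T,\sqrt{m^{n+1}T/k}\Big\}.$$
With top-1 feedback, the factor $m^{n+1}$ can therefore be replaced by its square root, and by no smaller power of $m$. For long horizons, we determine the rate for all $n\le m/2$ up to $\mathrm{poly}(n,\log m)$, and the rates for Pairwise Loss and Discounted Cumulative Gain up to $\mathrm{poly}(m)$.

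## 1 Introduction

Search engines and recommender systems produce long rankings but obtain relevance judgments for only a few objects at the top. Chaudhuri and Tewari (2017) modeled this as a partial monitoring game against an oblivious adversary. Zhang and Tewari (2023) classified the game for Pairwise Loss (PL), Discounted Cumulative Gain (DCG) and Precision@n (P@n). The first two have minimax regret $\Theta(T^{2/3})$ when $k\le m-2$ and $\Theta(T^{1/2})$ otherwise, while P@n has $\Theta(T^{1/2})$ for every $k$. Their explicit bound for P@n carries a factor $m^{n+1}$, and they left lower bounds in terms of $m$ and $n$ open.

That bound comes from the Neighborhood Watch method (Foster and Rakhlin, 2012; Lattimore and Szepesvári, 2019). The method runs one learner for each set of $n$ objects. Its analysis bounds the regret by the local regret, which is the gain from replacing each played set by a neighboring set chosen in hindsight. For P@n, local regret is within a factor $n$ of swap regret (Blum and Mansour, 2007). Since all $\binom mn$ learners share the same $m$ relevance scores, one might hope that this guarantee costs only a fixed power of $m$. We show that it does not.

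For $K$ unrelated actions, swap regret is $\tilde O(\sqrt{KT})$ with full feedback and $O(K\sqrt T)$ with bandit feedback (Blum and Mansour, 2007; Ito, 2020). Dagan et al. (2024) and Peng and Rubinstein (2024) proved $\tilde\Omega(\min\{T,\sqrt{KT}\})$ using an oblivious adversary that traverses a tree and skips subtrees at random. We build on that idea. Daskalakis et al. (2024) embedded this adversary in a specially built action set of dimension $m$, obtaining $\Omega(T/\log^6T)$ for $T\le\exp(\Omega(m^{1/14}))$. Kontogiannis et al. (2026) carried their bound over to combinatorial bandits. The embedding needs nearly orthogonal actions, of which P@n with fixed $n$ has only $O(m)$. For fixed $n$, the published lower bounds we know of do not exceed $\sqrt{mT}$ by more than logarithmic factors.

**Our contributions:** We show that the number of sets and the scarcity of feedback multiply: the rate for P@n is governed by $\binom mn\cdot m/k$. Our main result covers fixed $n$ at every horizon, and its main ingredient is a labeling of a tree in which objects are reused but suitable groups of objects never are. We also treat growing $n$, PL and DCG at long horizons. One algorithm matches all these lower bounds. It also repairs the algorithm of Zhang and Tewari (2023), which as printed has regret $\Omega(T^{2/3})$ for $n\ge2$.

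## 2 Notations and Problem Setup

All proofs are in the appendix.

The objects are $[m]=\{1,\dots,m\}$, and $e_i$ is the $i$-th standard basis vector. A ranking $\sigma$ puts object $\sigma(j)$ in position $j$. The adversary fixes $R_1,\dots,R_T\in\{0,1\}^m$ in advance. In round $t$ the learner chooses $\sigma_t$ and observes $R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k))$.

A ranking measure has weights $w_1\ge\dots\ge w_m$. The gain of $\sigma$ is $x\cdot R$, where $x(\sigma(j))=w_j$. We call $x$ an *action*, write $X$ for the set of actions, and let $K=|X|$. Rankings with the same action may give different feedback, and the learner may use any of them. The *swap regret* of a strategy is
$$\mathcal S_T=\max_{\phi:X\to X}\ \mathbb E\sum_{t=1}^T(\phi(x_t)-x_t)\cdot R_t .$$
The minimax swap regret $\mathcal S_T^*$ is the infimum over strategies of the maximum over relevance sequences. Constant maps $\phi$ give the ordinary regret. Moving the maximum inside the expectation can only increase $\mathcal S_T$, so our lower bounds cover that definition too.

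## 3 Ranking Measures

**Pairwise Loss (PL) and Sum Loss (SL).** SL is the sum of the positions of the relevant objects, and corresponds to $w_j=m-j$. PL counts the pairs in which an irrelevant object precedes a relevant one. Their difference depends only on $R$ (Ailon, 2014), so their swap regrets coincide.

**Discounted Cumulative Gain (DCG).** Here $w_j=1/\log_2(1+j)$.

**Precision@n (P@n).** Here $w_j=\mathbb 1(j\le n)$ with $1\le n<m$, so $K=\binom mn$. We identify sets of objects with their indicator vectors.

Let $\Gamma=w_1-w_m$, and let $\Delta$ be the smallest nonzero gap $w_j-w_{j+1}$. A measure is *strict* if its weights are distinct, in which case $K=m!$. SL and DCG are strict, with $\Gamma$ and $1/\Delta$ at most polynomial in $m$.

## 4 Summary of Results

Each statement holds for both swap regret and local regret.

1. For P@n with fixed $n$, the minimax rate is $m^{\pm o(1)}\min\{T,\sqrt{m^{n+1}T/k}\}$ as $m\to\infty$, uniformly in $k$ and $T$.
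2. For P@n with large $m$, any $n\le m/2$ and large $T$, it is $\sqrt{\binom mn mT/k}$ up to a factor $O(n^{3/2}\log^{7/2}m)$.
3. For PL, SL and DCG with large $T$, it is $(m!)^{1/3}T^{2/3}$ if $k\le m-2$ and $(m!)^{1/2}T^{1/2}$ if $k\ge m-1$, up to $\mathrm{poly}(m)$.

## 5 Local Regret and Swap Regret

### 5.1 A Quick Review of Local Regret

An action divides the objects into ordered *blocks* of equal weight. Let $p$ be the number of objects outside the last block, so $p=n$ for P@n and $p=m-1$ for strict measures. For such an object $a$, let $N(x,a)$ consist of $a$ and the objects of the next block.

Two actions are neighbors when they differ by exchanging two objects in consecutive blocks (Zhang and Tewari, 2023, Lemmas 4 and 10). The *local regret* $\mathcal L_T$ is defined like $\mathcal S_T$, with $\phi(x)$ restricted to $x$ and its neighbors.

**Lemma 1 (Localization).** *Let $C_0=1$ for P@n and $C_0=m\Gamma$ for strict measures. For all $x,x'\in X$ and $v\in\mathbb R^m$,*
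$$(x'-x)\cdot v\le C_0\sum_a\max_{b\in N(x,a)}(v(b)-v(a)).$$
*Consequently $\mathcal L_T\le\mathcal S_T\le(pC_0/\Delta)\mathcal L_T$. For P@n, this reads $\mathcal L_T\le \mathcal S_T\le n\mathcal L_T$.*

It therefore suffices to study swap regret.

### 5.2 Tools for Lower Bounds

Our adversaries draw a map $\Phi:X\to\operatorname{conv}X$ together with the relevance sequence. By linearity and averaging,
$$\mathcal S_T^*\ge\inf_{\text{strategies}}\mathbb E\sum_t(\Phi(x_t)-x_t)\cdot R_t. \tag{1}$$
For P@n, we arrange that $\Phi$ improves every action in every phase in conditional expectation, unless the action guesses a hidden object.

**Definition 1 (Clock).** A *clock* with parameters $(L,s,\kappa,\delta,B,M)$ consists of:

- a set $Y$ of $s$ objects, and fixed vectors $\mu_1,\dots,\mu_L\in\mathbb R^m$ that vanish on $Y$;
- a random set $V\subseteq[L]$ of *visited* phases, with $\mathbb E|V|\ge\kappa L$;
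- *hidden objects* $y_1,\dots,y_L$, independent and uniform on $Y$, and independent of $V$;
- a random map $\Phi:X\to\operatorname{conv}X$ and a fixed map $y:X\to Y$.

Put $\nu_z=\mu_z+Be_{y_z}$, and let $\mathcal F_z$ be generated by $V\cap[z]$ and $y_1,\dots,y_z$. We require $\|\nu_z\|_\infty\le M$ and, for all $z$ and all $A\in X$,
$$\mathbb E[(\Phi(A)-A)\cdot\nu_z\mid\mathcal F_z]\ge\delta-B\,\mathbb 1(y(A)=y_z)\quad\text{on }\{z\in V\}. \tag{2}$$

**Lemma 2 (From clocks to regret).** *If P@n has a clock with $s\ge8B/\delta$, then for all $k$ and all $T\ge L$,*
$$\mathcal S_T^*\ge\frac{\kappa\delta}{20}\min\Big\{\frac TM,\sqrt{\frac{\delta sLT}{B^3k}}\Big\}.$$

The next tool forces the learner to follow an arbitrary list of patterns. Its amplitudes grow exponentially, so we use it only for long horizons.

**Lemma 3 (Random stopping).** *Let $\mathcal U$ be a finite set of at least two vectors of equal Euclidean norm. Let $u_1,\dots,u_Q\in\mathcal U$, and let $J$ be uniform on $[Q]$. For any $g_+,g_->0$ there are $a_i>0$ and $\lambda_i\in(0,\frac12]$ such that, for all $i\in[Q]$ and $u\in\mathcal U$,*
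$$\mathbb E[\lambda_J(u_J-u)\cdot a_iu_i\mid J\ge i]\ge\begin{cases}g_+,&u\ne u_i,\\-g_-,&u=u_i.\end{cases}$$

## 6 Minimax Swap Regret Rates for PL, SL and DCG

**Theorem 4 (Lower bound for strict measures).** *For a strict measure, $m\ge4$ and all sufficiently large $T$,*
$$\mathcal S_T^*\ge\frac{\Delta}{500}\cdot\begin{cases}((m-2)!)^{1/3}\,T^{2/3},&k\le m-2,\\((m-2)!)^{1/2}\,T^{1/2},&k\ge m-1.\end{cases}$$

**Discussion.** Theorem 10 matches both cases up to $\mathrm{poly}(m)$ for PL, SL and DCG. The threshold in $k$ is the one Zhang and Tewari (2023) found for ordinary regret. It now also decides whether the number of rankings enters through its cube root or its square root.

## 7 Minimax Swap Regret Rate for P@n

We want a clock with nearly $m^n$ phases in which $B$, $M$, $1/\delta$ and $1/\kappa$ are all $m^{o(1)}$. The phases will be the leaves of a tree whose nodes carry objects. For $n\ge2$, objects must be reused at many nodes, and the learner may combine objects from different depths. The following labeling, a relative of the tree codes of Schulman (1996), ensures that every combination contains a group that identifies a single node.

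**Lemma 5 (Labeling).** *Let $F$ be a field of size $f$. Take $N$ slots, each slot $\alpha$ having a level $h_\alpha\in[H]$, and integers $d,d'\ge1$ with $f^{d'-d}\ge4H^2N$. There are linear maps $\Lambda_\alpha:F^{h_\alpha-1}\to F^{d'}$ with the following property. Suppose $\ell\le H$, $j\ge1$, and $v\in F^{\ell-1}$ has its first nonzero coordinate at position $q\ge\ell-jd$. Then fewer than $j$ slots satisfy both $q<h_\alpha\le\ell$ and $\Lambda_\alpha v_{<h_\alpha}=0$.*

Here $v_{<h}$ denotes the first $h-1$ coordinates of $v$.

**Lemma 6 (A clock for fixed n).** *For fixed $n$ and large $m$, P@n has a clock with $s\ge m/2$ and $L\ge(m/\log_2^7m)^n$ in which $B$, $M$, $1/\delta$ and $1/\kappa$ are at most $m^{O_n(1/\log\log m)}$.*

This gives our main result.

**Theorem 7 (Lower bound at every horizon).** *For every $n$ there is $C_n$ such that, for all sufficiently large $m$, all $1\le k\le m$ and all $T\ge1$,*
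$$\mathcal S_T^*\ge m^{-C_n/\log\log m}\min\Big\{T,\sqrt{m^{n+1}T/k}\Big\}.$$

At long horizons the loss can be made polylogarithmic in $K$, and $n$ may grow with $m$.

**Theorem 8 (Lower bound for growing cutoffs).** *There is a universal $c>0$ such that, for $m\ge2^{20}$, $n\le m/2$, $1\le k\le m$ and all $T\ge T_0(m,n)$,*
$$\mathcal S_T^*\ge\frac{c}{\sqrt n\,\log^3m}\sqrt{\binom mn\frac{mT}{k}}.$$

**Discussion.** With top-1 feedback, the average local regret can be kept at $m^{-o(1)}$ for horizons up to $m^{n+1}$. With full feedback, the corresponding horizon is $m^n$. Thus no choice of estimators, exploration or tuning lets an analysis through local regret beat the exponent $(n+1)/2$ when $k=1$.

These lower bounds do not apply to ordinary regret. There, mirror descent for semi-bandits (Audibert et al., 2014), run with the estimator of Section 8, avoids an exponent that grows with $n$.

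## 8 Algorithm for Obtaining the Minimax Rates

Algorithm 1 of Zhang and Tewari (2023) cannot supply the upper bound. It omits the Redistribute step of NeighborhoodWatch2 because P@n has no degenerate actions. However, that step also gives probability to duplicate actions. Without it they are played only through forced exploration, which Lattimore and Szepesvári (2019) note is insufficient in general.

**Proposition 9.** *Let $2\le n<m$ and $k=1$. For every choice of its parameters, Algorithm 1 of Zhang and Tewari (2023) has worst-case ordinary regret at least $T^{2/3}/40$.*

So their Theorem 14 needs a correction, although their $\Theta(T^{1/2})$ classification is unaffected. The following variant of the reduction of Blum and Mansour (2007) provides one.

**Algorithm 1.** The parameters are $\eta>0$ and $\gamma\in[0,1]$. In round $t$:

1. For each $x\in X$ and each $a$ outside its last block, let $q_{t,x,a}$ be the distribution on $N(x,a)$ with $q_{t,x,a}(b)\propto\exp(-\eta\sum_{t'<t}P_{t'}(x)\hat\ell_{t'}(b))$.
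2. Let $P_t$ be stationary for the following chain on $X$: at $x$, choose one of these $p$ objects $a$ uniformly, draw $b\sim q_{t,x,a}$, and exchange $a$ and $b$.
3. With probability $\gamma$, play a uniform ranking. Otherwise draw an action from $P_t$ and order each of its blocks uniformly at random.
4. Let $o_t(b)$ be the probability that $b$ is observed, and set $\hat\ell_t(b)=(1-R_t(b))\mathbb 1(b\text{ observed})/o_t(b)$.

**Theorem 10 (Upper bounds).** *With suitable $\eta$ and $\gamma$, Algorithm 1 satisfies*
$$\mathcal S_T\le\begin{cases}n\sqrt{2KmT\ln m/k},&\text{P@n},\\ m^2\Gamma\sqrt{2KT\ln m},&\text{strict measures},\ k\ge m-1,\\ 2m^2\Gamma(2K\ln m)^{1/3}T^{2/3},&\text{strict measures},\ k\le m-2.\end{cases}$$

**Discussion.** For P@n with fixed $n$, each round takes $\mathrm{poly}(m)$ time. Together with the trivial bound $\mathcal S_T\le nT$ for P@n, Theorem 10 completes the three statements of Section 4.

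## 9 Conclusion

For P@n with top-1 feedback, the coefficient $m^{n+1}$ in the Neighborhood Watch guarantee can be lowered to $m^{(n+1)/2}$ and no further, up to logarithms. Observing $k$ objects divides it by $\sqrt k$. Two gaps remain. Theorem 7 loses a factor $m^{O_n(1/\log\log m)}$, and our proofs of Theorems 4 and 8 use horizons exponential in the number of stages.

## A Proofs for Section 5

**Proof of Lemma 1.** Each maximum is nonnegative because $a\in N(x,a)$. For P@n, match $x\setminus x'$ with $x'\setminus x$. For a strict measure, let $\sigma$ be the ranking of $x$. Then
$$x'-x=\sum_{j<m}c_j(e_{\sigma(j+1)}-e_{\sigma(j)}),\qquad c_j=\sum_{i\le j}(x-x')(\sigma(i))\in[0,m\Gamma].$$
This proves the first claim.

Now take $v=\mathbb E\sum_t\mathbb 1(x_t=x)R_t$. Each of the $p$ maxima is at most $1/\Delta$ times the best gain from keeping $x$ or replacing it by a neighbor. Summing over $x$ gives the second claim. ∎

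**Proof of Lemma 2.** Give each phase $\tau=\lfloor T/L\rfloor$ consecutive rounds, and put
$$\epsilon=\min\Big\{\frac1{4M},\sqrt{\frac{\delta sL}{24B^3kT}}\Big\}.$$
In a visited phase $z$, draw the relevances independently with means $\frac12+\epsilon\nu_z(i)$. In all other rounds set $R_t=0$.

Let $t$ lie in phase $z$. Given $\mathcal F_z$, the variables $x_t$, $R_t$ and $\Phi$ are independent. The coordinates of $\Phi(A)-A$ sum to zero. By (2), the expected gain in round $t$, given $z\in V$, is therefore at least
$$\epsilon\big(\delta-B\Pr(y(x_t)=y_z\mid z\in V)\big).$$

We bound this probability by the change of measure of Auer et al. (2002). Condition on $V\cap[z]$ and $y_1,\dots,y_{z-1}$. Let $\mathbb P_i$ be the law of the learner's history through phase $z$ when $y_z=i$. Let $\mathbb P_0$ be its law when $\nu_z$ is replaced by $\mu_z$.

Let $N_i$ count the observations of $i$ in this phase, so that $\sum_iN_i\le k\tau$. Since $B\epsilon\le\frac14$, the chain rule gives
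$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\ln(1-4B^2\epsilon^2)\,\mathbb E_0N_i\le3B^2\epsilon^2\,\mathbb E_0N_i.$$
For any event $E$, the Hellinger bound $(\sqrt{\mathbb P_i(E)}-\sqrt{\mathbb P_0(E)})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ implies $\mathbb P_i(E)\le2\mathbb P_0(E)+2\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Hence
$$\frac1s\sum_{i\in Y}\mathbb P_i(y(x_t)=i)\le\frac{2+6B^2\epsilon^2k\tau}{s}\le\frac{\delta}{2B}.$$
By (1), $\mathcal S_T^*\ge\kappa L\tau\epsilon\delta/2\ge\kappa\delta\epsilon T/4$, which implies the claim. ∎

**Proof of Lemma 3.** Let $c$ be the minimum of $(u'-u)\cdot u'=\frac12\|u'-u\|^2$ over distinct $u,u'\in\mathcal U$. Let $C$ be the maximum of $|(u''-u)\cdot u'|$ over $u,u',u''\in\mathcal U$. Set
$$\omega=Q(g_++g_-)/c,\qquad\rho=\max\{1,2\omega,\omega C/g_-\},\qquad a_i=\rho^i,\qquad\lambda_i=\omega\rho^{-i}.$$
The event $J>i$ contributes at least $-\omega C/\rho\ge-g_-$. The event $J=i$ has conditional probability at least $1/Q$. It contributes zero if $u=u_i$, and at least $\omega c/Q=g_++g_-$ otherwise. ∎

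## B Proofs for Section 6

**Proof of Theorem 4.** Let $U=[m-2]$. Call an action *regular* if objects $m-1$ and $m$ occupy the last two positions. The restrictions of regular actions to $U$ are $Q=(m-2)!$ vectors $u_1,\dots,u_Q$ with equal norms and equal coordinate sums. Apply Lemma 3 to them with $g_+=\Gamma+\Delta$ and $g_-=\Delta/16$.

*The adversary.* Use $Q$ stages of $\tau=\lfloor T/Q\rfloor$ rounds, and draw independent uniform signs $\xi_i$. In stage $i\le J$, relevances are independent. Their means are $\frac34+\epsilon a_iu_i$ on $U$, $\frac14+\epsilon\xi_i$ on object $m-1$, and $\frac14$ on object $m$. All other rounds have $R_t=0$. Our choices of $\epsilon$ tend to zero as $T$ grows, so we may assume that every perturbation is at most $\frac18$ in absolute value.

*The map.* If $x$ is irregular, $\Phi$ exchanges one of $m-1,m$ with an object of $U$ ranked below it. This gains at least $\Delta/4$ per round in stages $i\le J$. If $x$ is regular with restriction $u_j$, put
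$$\Phi(x)=x+\lambda_J(u_J-u_j)+\tfrac12(x'-x),$$
where $x'$ is $x$ with its last two objects ordered correctly for $\xi_j$.

Fix a stage $i$ and condition on $J\ge i$. Call an action *wrong* if its order of $m-1$ and $m$ disagrees with $\xi_i$. A regular action with $j\ne i$ has expected gain at least $\epsilon(g_+-\Gamma)=\epsilon\Delta$. One with $j=i$ has expected gain at least $\epsilon(\frac\Delta2\mathbb 1(\text{wrong})-g_-)$. So every action has expected gain at least
$$\epsilon\Delta\big(\tfrac12\mathbb 1(\text{wrong})-\tfrac1{16}\big)+\tfrac\Delta8\mathbb 1(\text{irregular}). \tag{3}$$

*The information bound.* Let $N$ be the expected number of observations of object $m-1$ in the stage, averaged over $\xi_i$. One observation has divergence at most $(2\epsilon)^2/(\frac18\cdot\frac78)\le37\epsilon^2$ between the two signs, in either direction. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation $5\epsilon\sqrt N$.

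If $N\le1/(100\epsilon^2)$, each round is therefore wrong with probability at least $\frac14$. By (3), the stage gains at least $\epsilon\Delta\tau/16$.

For $k\ge m-1$, take $\epsilon=1/(10\sqrt\tau)$, so that this condition on $N$ always holds. For $k\le m-2$, take $\epsilon=(100\tau)^{-1/3}$. Only irregular actions now reveal object $m-1$. If the condition fails, (3) still gives a gain of at least
$$\frac{\Delta}{800\epsilon^2}-\frac{\epsilon\Delta\tau}{16}=\frac{\epsilon\Delta\tau}{16}.$$

Since $\mathbb EJ\ge Q/2$, (1) gives $\mathcal S_T^*\ge Q\epsilon\Delta\tau/32$. Substituting $\epsilon$ and using $\tau\ge T/(2Q)$ completes the proof. ∎

## C Proofs for Section 7

**Proof of Lemma 5.** Choose the maps independently and uniformly. Fix $j$. There are at most $H^2$ pairs $(q,\ell)$, at most $f^{\ell-q}\le f^{jd}$ vectors $v$ for each pair, and at most $N^j$ sets of $j$ slots. If $h_\alpha>q$, then $v_{<h_\alpha}\ne0$. So $j$ given slots all vanish with probability $f^{-jd'}$. The total failure probability is at most $H^2\sum_{j\ge1}(Nf^{d-d'})^j\le\frac12$. ∎

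**Proof of Lemma 6.**

**Part 1: Objects and phases.** Let $f$ be the largest power of two not exceeding $\sqrt{\log_2m}$. Let $d$ be the largest integer with $f^d\le m/\log_2^6m$, and let $H=nd$. Identify the field $F$ with $[f]$ in any way. Comparisons between its elements refer to this identification.

The phases are the strings $z\in F^H$ in lexicographic order, so $L=f^H\ge(m/\log_2^7m)^n$. For each string $v$ of length less than $H$, draw $J_v$ independently and uniformly from $[f]$. Phase $z$ is visited if $z_h\le J_{z_{<h}}$ for all $h$. Then $\mathbb E|V|=((f+1)/2)^H$, and we take $\kappa=2^{-H}$.

On $\{z\in V\}$, the set of earlier visited phases depends only on those $J_v$ for which $v$ is not a prefix of $z$. Therefore
$$\text{given }\mathcal F_z\text{ and }z\in V,\quad J_{z_{<h}}\text{ is uniform on }\{z_h,\dots,f\}. \tag{4}$$

Create $n$ slots for each *level* $h\in[H]$ and *index* $i\in[f]$, so that $N=nHf$. Apply Lemma 5 with the least admissible $d'$. Each slot $\alpha$ owns $f^{d'}$ objects, labeled by $F^{d'}$, which inherit its level and index. This uses at most $4n^2H^4f^{d+3}\le m/2$ objects for large $m$. The remaining objects form $Y$ and have level $0$.

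An object of slot $\alpha$ is *present* at $z$ if its label is $\Lambda_\alpha z_{<h_\alpha}$. Put $b_h=(8n)^h$ and $B=M=b_{H+1}$. For an object $a$ of level $h\ge1$ and index $i$, set
$$\mu_z(a)=\begin{cases}b_h,&a\text{ is present and }i=z_h,\\0,&a\text{ is present and }i>z_h,\\-B,&\text{otherwise.}\end{cases}$$
We call $a$ *alive* in the first two cases. Objects of $Y$ are always alive, and a set is alive if all its objects are.

**Part 2: A group that identifies a node.** Fix $A\in X$ and sort its objects by level, $\ell_1\le\dots\le\ell_n$. Let $r$ be the least integer with $\ell_r\le rd$. It exists because $\ell_n\le nd$. Let $G$ consist of the first $r$ objects, and put $\ell=\ell_r$. If $A$ meets $Y$, then $\ell=0$ and $G$ is a single object of $Y$, which we take as $y(A)$. Otherwise $y(A)$ is arbitrary.

For $\ell\ge1$, we claim that all phases at which $G$ is alive have the same prefix $z_{<\ell}$. Suppose two such prefixes differ, and let $q<\ell$ be the first nonzero position of their difference. Let $i<r$ be the number of objects of $G$ with level at most $q$.

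If $i\ge1$, the minimality of $r$ gives $q\ge\ell_i>id$. The inequality $q>id$ also holds if $i=0$. Hence $\ell-q<(r-i)d$. The other $r-i$ objects of $G$ are present in both phases. They therefore lie in distinct slots with levels in $(q,\ell]$, whose maps all vanish on the difference. This contradicts Lemma 5 with $j=r-i$, and proves the claim.

**Part 3: The map.** For an object $a\notin A$, form $A'$ from $A$ by replacing $G$ with $r$ objects of $Y\setminus(A\cup\{a\})$. Form $A''$ from $A'$ by replacing one of those $r$ objects with $a$. Let $D(a)=\frac12(A'+A'')-A$. Since $\nu_z\ge0$ on $Y$,
$$D(a)\cdot\nu_z\ge\tfrac12\nu_z(a)-G\cdot\nu_z. \tag{5}$$
In particular,
$$D(a)\cdot\nu_z\ge B/2-nb_H\ge1\quad\text{whenever }G\text{ is not alive at }z. \tag{6}$$

Set $\beta=2^{-f}/f$, $\lambda=\beta/B$ and $\delta=\lambda\beta$. If $G$ is never alive, put $\Phi(A)=A+D(a)$ for any $a\notin A$. Then (6) gives (2).

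Suppose $G$ is sometimes alive. If $\ell\ge1$, let $v$ be the prefix from Part 2, let $j$ be the smallest index among the level-$\ell$ objects of $G$, and let $v'=(v,j)$. If $\ell=0$, let $v'$ be the empty string.

Write $a(u,i)$ for an object outside $A$, of level $|u|+1$ and index $i$, that is present at the phases with prefix $u$. Define $\Phi(A)=A+\theta_1+\theta_2$, where
$$\theta_1=\mathbb 1(J_v<j)\,2^{-J_v}D(a(v,J_v)),\qquad
\theta_2=\begin{cases}\lambda2^{-J_{v'}}D(a(v',J_{v'})),&\ell<H,\\\lambda2^{-f}D(y_{v'}),&\ell=H,\end{cases}$$
and $\theta_1=0$ if $\ell=0$.

Each required object $a(u,i)$ exists, because there are $n$ candidates and some object of $G$ is not among them. When $\ell=H$, the set $A$ misses $Y$, so $y_{v'}\notin A$. The two coefficients sum to at most one, so $\Phi(A)\in\operatorname{conv}X$.

**Part 4: Verifying (2).** Let $z\in V$. The hidden object changes $G\cdot\nu_z$ only if $G=\{y_z\}$. This lowers the bounds derived from (5) by at most $B$, as (2) permits. We may therefore use $G\cdot\mu_z$ in its place.

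Suppose $G\cdot\mu_z\le nb_{h-1}$, and write $u=z_{<h}$ and $i=z_h$. The object $a(u,i)$ has value $b_h$, while $a(u,i')$ has value $0$ for $i'>i$. By (4) and (5), for $i<j'\le f+1$,
$$\mathbb E\big[\mathbb 1(J_u<j')2^{-J_u}D(a(u,J_u))\cdot\nu_z\mid\mathcal F_z\big]\ge\frac{2^{-i}(b_h/2-2nb_{h-1})}{f-i+1}\ge2\beta. \tag{7}$$

If $G$ is alive and $\ell\ge1$, then $z_{<\ell}=v$ and $z_\ell\le j$. So the following cases are exhaustive.

1. *$G$ is not alive.* By (6), the gain is at least $\lambda2^{-f}\ge\delta$.
2. *$G$ is alive, $\ell\ge1$ and $z_\ell<j$.* The level-$\ell$ objects of $G$ have value $0$, so $G\cdot\mu_z\le nb_{\ell-1}$. By (7) with $h=\ell$ and $j'=j$, the term $\theta_1$ gains at least $2\beta$. By (5), the term $\theta_2$ loses at most $\lambda B=\beta$. The net gain is at least $\beta\ge\delta$.
3. *$G$ is alive and $v'$ is a prefix of $z$.* Then $\theta_1=0$ because $z$ is visited, and $G\cdot\mu_z\le nb_\ell$. If $\ell<H$, then (7) with $h=\ell+1$ and $j'=f+1$ gives a gain of at least $2\lambda\beta$. If $\ell=H$, then $z=v'$, and (5) gives a gain of at least $\lambda2^{-f}(B/2-nb_H)\ge\delta$.

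This proves (2). The parameter bounds follow from $H=O_n(\log m/\log\log m)$ and $f\le\sqrt{\log_2m}$. ∎

**Proof of Theorem 7.** For large $m$, the clock of Lemma 6 has $s\ge8B/\delta$. Lemma 2 then gives the theorem for $T\ge L$. Since $s/k\ge\frac12$, it also gives $\mathcal S_L^*\ge L\,m^{-O_n(1/\log\log m)}$.

The quantity $\mathcal S_T^*$ is nondecreasing in $T$, because the adversary can append zero vectors. It is subadditive, because the learner can restart. For $T<L$ we thus have $\mathcal S_L^*\le\lceil L/T\rceil\mathcal S_T^*$, and so $\mathcal S_T^*\ge T\mathcal S_L^*/(2L)$. ∎

**Proof of Theorem 8.** Let $s=2^d$ be the largest power of two not exceeding $\max\{2^{17},m/(8n)\}$. Split the objects into a set $Y$ of size $s$, the $s$ leaves of a binary tree of depth $d$, and a remainder $U$. Put $B=2d+1$.

**Part 1: A clock for one object.** We use a version of the tree of Dagan et al. (2024) and Peng and Rubinstein (2024). The phases are the leaves, from left to right. Each internal node independently cuts off its right subtree with probability $1/d$, and the surviving leaves are visited. Their expected number is $(2-1/d)^d\ge s/2$.

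Let $h(a,z)$ be the depth of the lowest common ancestor of leaves $a$ and $z$. Set $\mu_z(a)=1+h(a,z)$ for $a\ge z$, and $\mu_z(a)=-d$ for $a<z$.

The map $\Psi$ sends each object of $Y$ to the last visited leaf. It sends a leaf $a$ to $(1-\lambda)e_{\bar a}+\lambda e_{y_a}$, where $\lambda=1/(4d^2)$ and $\bar a$ is the last visited leaf not exceeding $a$. At a visited phase $z$, the conditional expected gain of $\Psi$ on $a$ is as follows.

- If $a\in Y$, it is at least $1-B\,\mathbb 1(a=y_z)$.
- If $a<z$, then $a$ and $\bar a$ both have value $-d$, so it is at least $\lambda d$.
- If $a=z$, it is $\lambda(B-d-1)=\lambda d$.
- If $a>z$, then $z\le\bar a\le a$, so $h(\bar a,z)\ge h(a,z)$. The inequality is strict if the lowest common ancestor of $a$ and $z$ cuts off its right subtree. This has probability $1/d$ given $\mathcal F_z$. The gain is thus at least $(1-\lambda)/d-\lambda d\ge\lambda d$.

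So (2) holds for single objects with $\delta=1/(4d)$.

**Part 2: The other $n-1$ objects.** List the $(n-1)$-subsets of $U$ as $E_1,\dots,E_Q$. Apply Lemma 3 with
$$\mathcal U=\{E-\tfrac12U:E\subseteq U\},\qquad u_i=E_i-\tfrac12U,\qquad g_+=nB+1,\qquad g_-=\frac1{16d}.$$
Take $Q$ independent copies of Part 1 on the same objects, with maps $\Psi_1,\dots,\Psi_Q$. The phases are the pairs $(i,z)$ in lexicographic order. Phase $(i,z)$ is visited if $i\le J$ and copy $i$ visits $z$. Its vector equals $a_iu_i$ on $U$ and $\mu_z$ elsewhere.

If $A=E_j\cup\{a\}$ with $a\notin U$, set
$$\Phi(A)=A+\lambda_J(E_J-E_j)+\tfrac12(\Psi_j(a)-e_a),$$
and let $y(A)=a$ when $a\in Y$. For every other $A$, set $\Phi(A)=A+\lambda_J(E_J+e_b-A)$ with a fixed $b\in Y$. The remaining values of $y$ are arbitrary.

Consider a visited phase $(i,z)$. If $A\cap U\ne E_i$, the coordinates in $U$ gain at least $nB+1$ in conditional expectation, and the others lose at most $nB$. If $A\cap U=E_i$, the gain is at least $\frac1{8d}-g_--B\,\mathbb 1(y(A)=y_{(i,z)})$. We thus have a clock with $L=Qs$, $\kappa=\frac14$, $\delta=1/(16d)$ and some finite $M$.

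**Part 3: Counting.** Since $d\ge17$, we have $s\ge8B/\delta$. For large $T$, Lemma 2 gives
$$\mathcal S_T^*=\Omega\big(d^{-3}\sqrt{s^2QT/k}\big).$$
Also $m/(16n)\le s\le m/8$ and $sn/m\le2^{16}$. Hence
$$Q=\binom{m-2s}{n-1}\ge\Big(1-\frac{4s}m\Big)^n\binom m{n-1}\ge e^{-8sn/m}\,\frac{nK}m=\Omega\Big(\frac{nK}m\Big).$$
So $s^2Q=\Omega(Km/n)$, and all implied constants are universal. ∎

## D Proofs for Section 8

**Proof of Proposition 9.** That algorithm uses a family $\mathcal C$ with one ranking for each $n$-set and each choice of top object in it. Its stationary distribution is supported on one fixed representative per $n$-set. Every ranking in $\mathcal C$ is played with probability at least $\gamma/|\mathcal C|$, with equality for non-representatives.

Fix an $n$-set $A$, an object $a\in A$ that is not on top in its representative, and an object $b\notin A$. Let $\epsilon=T^{-1/3}/10$. Draw independent relevances with means $1$ on $A\setminus\{a\}$, $\frac12\pm\epsilon$ on $a$, $\frac12$ on $b$, and $0$ elsewhere. The sign is uniform and drawn once.

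Call a set *bad* if it is neither $A$ nor $(A\setminus\{a\})\cup\{b\}$. Bad sets exist, and each is suboptimal by at least $\frac12$. If the expected number of bad plays exceeds $T^{2/3}$, we are done.

Otherwise, note that exactly one ranking of $\mathcal C$ reveals $a$ without having a bad set. It is a non-representative, so in each round it is no more likely than a bad play. Thus $a$ is observed at most $2T^{2/3}$ times in expectation. Each observation has divergence at most $22\epsilon^2$ between the two signs. By Pinsker's inequality, the two laws of the history are within total variation $\sqrt{22}\,\epsilon T^{1/3}\le\frac12$. Each round is then suboptimal by at least $\epsilon$ with probability at least $\frac14$, so the regret is at least $\epsilon T/4=T^{2/3}/40$. ∎

**Proof of Theorem 10.** The chain in step 2 is irreducible, so $P_t$ and $o_t$ are positive. Let $\pi_t(i)$ be the probability under $P_t$ that object $i$ is outside the last block. One step of the chain changes the block number of $i$ by $\mathbb 1(a=i)-\mathbb 1(b=i)$. Stationarity makes the mean of this change zero, so
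$$\sum_{x,a}P_t(x)q_{t,x,a}(i)=\sum_{x,a}P_t(x)\mathbb 1(a=i)=\pi_t(i). \tag{8}$$

For each $(x,a)$ and $b\in N(x,a)$, the standard bound for exponential weights with nonnegative losses gives
$$\sum_tP_t(x)\big(q_{t,x,a}\cdot\hat\ell_t-\hat\ell_t(b)\big)\le\frac{\ln m}\eta+\frac\eta2\sum_tP_t(x)^2\sum_iq_{t,x,a}(i)\hat\ell_t(i)^2.$$
Given the past, $\hat\ell_t(i)$ has mean $1-R_t(i)$ and second moment at most $1/o_t(i)$. Suppose that $\sum_i\pi_t(i)/o_t(i)\le W$ always. Take expectations, maximize over $b$, and sum over the $pK$ pairs $(x,a)$. Using $P_t(x)^2\le P_t(x)$ and applying (8) on both sides, we obtain
$$Z:=\sum_{x,a}\max_{b\in N(x,a)}\mathbb E\sum_tP_t(x)(R_t(b)-R_t(a))\le\frac{pK\ln m}\eta+\frac{\eta TW}2.$$
The best $\eta$ gives $Z\le\sqrt{2pKWT\ln m}$. By Lemma 1, $\mathcal S_T\le C_0Z+\gamma m\Gamma T$. It remains to choose $\gamma$ and $W$.

*P@n.* Take $\gamma=0$. If $k\le n$, then $o_t=k\pi_t/n$, so $W=nm/k$ is valid. If $k>n$, then $o_t=\pi_t+(1-\pi_t)\frac{k-n}{m-n}$. The ratio $\pi_t(i)/o_t(i)$ is concave in $\pi_t(i)$, and $\sum_i\pi_t(i)=n$. Jensen's inequality again gives $W=nm/k$.

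*Strict measures with $k\ge m-1$.* Take $\gamma=0$. Then $o_t\ge\pi_t$, so $W=m$ is valid.

*Strict measures with $k\le m-2$.* Take $\gamma=m(2K\ln m/T)^{1/3}$. If this exceeds one, the claim follows from $\mathcal S_T\le m\Gamma T$. Otherwise $o_t\ge\gamma/m$, so $W=m^2/\gamma$ is valid and $Z\le\gamma T$.

Substituting these values gives the three bounds. ∎
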